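# A short proof of the sequential optimality conditions for composed convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Csetnek and Wanka characterized the minimizers of $f+g\circ h$ by sequences of subgradients at nearby points, without any qualification condition. In their main theorem the spaces are reflexive Banach spaces, $f$ and $g$ are proper, convex and lower semicontinuous, $h$ is proper, $K$-convex and $K$-epi-closed for a convex cone $K$, and $g$ is $K$-increasing on $h(\operatorname{dom}h)+K$. We give a direct proof at full strength. Each term of the sequence is found by minimizing a decoupled objective over a thin box and applying the separation theorem once. A single inequality then bounds all the residuals. With Ekeland's principle added, the same scheme proves their companion theorem, in which $h$ is continuous, $g$ is $K$-increasing everywhere and $h$ takes values in an arbitrary Banach space.

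**Key Words.** convex programming, composed convex functions, separation, sequential optimality conditions

**AMS subject classification.** 90C25, 90C46, 49J52

## 1 Introduction

Continuing the qualification free calculus of Thibault [11] and Penot [8], Boţ, Csetnek and Wanka [3] studied the composed convex optimization problem

$$(P)\qquad \inf_{x\in X}\,[f(x)+g(h(x))].$$

Their main result, [3, Theorem 3.6], concerns a $K$-convex, $K$-epi-closed map $h$ between reflexive Banach spaces. It says that a feasible point is optimal exactly when the Lagrange multiplier rule holds in the limit along suitable nearby points. Its proof starts from a theorem on perturbation functions established in [2] through the Brøndsted-Rockafellar theorem. A conjugate computation transfers that theorem to cone constrained problems, $(P)$ is lifted to such a problem, and the resulting conditions are rewritten several times.

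One can also reach the result through a fuzzy sum rule. The standard way to prove such rules is to give each summand its own variable, penalize the distance between the variables, and apply a variational principle (see [1], [7], [9]). In reflexive spaces a quadratic penalty can replace the variational principle, and this is the simplest earlier route known to us. It still requires a coercivity estimate, a convergence analysis of the minimizers and of the penalty terms, and the subdifferential of the squared norm.

Our purpose is to remove these steps as well. We use no penalty, and minimize the decoupled objective over a box of width $r$ that is thin enough for the objective to drop by at most $r^2$. The minimizer is close to the optimal point because it lies in the box. The residuals are small because an affine function that drops by at most $r^2$ on a ball of radius $r$ has slope at most $r$.

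The theorems are those of [3], and the ingredients of the proof have precedents. Decoupling is developed in [1] and [7]. Our choice of the thickness of the box is the known uniform lower semicontinuity on weakly compact sets; see Hantoute, Kruger and López [6, Proposition 2.2]. Obtaining a subgradient by minimizing over a ball is the basic step of ball-proximal methods ([5], [10]). The use of the subgradient inequalities at the optimal point to separate the two conditions on function values comes from [3]. Our contribution is to combine these ideas so that one inequality, (10) below, replaces the convergence analysis.

Section 2 fixes the notation and recalls the separation lemma. Section 3 proves the main theorem, deduces Thibault's chain rule, and then treats the continuous case [3, Theorem 3.9]. No result of [2] or [3] is used.

## 2 Preliminaries

Let $X,Y$ be real Banach spaces and let $K\subseteq Y$ be a convex cone, with $0\in K$. We write $y\le_K y'$ for $y'-y\in K$ and put $K^*=\{\lambda\in Y^*:\langle\lambda,k\rangle\ge0\ \forall k\in K\}$. The set $Y^\bullet=Y\cup\{\infty_Y\}$ is $Y$ with a greatest element adjoined.

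For $h:X\to Y^\bullet$ put

$$\operatorname{dom}h=h^{-1}(Y),\qquad \operatorname{epi}_Kh=\{(x,y)\in\operatorname{dom}h\times Y:\ h(x)\le_K y\}.$$

The map $h$ is *proper*, *$K$-convex* or *$K$-epi-closed* when $\operatorname{epi}_Kh$ is nonempty, convex or closed, respectively. For $\lambda\in K^*$, the function $\lambda h$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere. A function $g$ is *$K$-increasing* on $S\subseteq Y$ if $g(y)\le g(y')$ whenever $y,y'\in S$ and $y\le_K y'$. We write $\delta_C$ for the indicator function of a set $C$ and $\partial$ for the convex subdifferential.

Closed convex sets are weakly closed, and in a reflexive space the bounded ones are weakly compact. In particular, a convex lower semicontinuous function attains its minimum on every nonempty bounded closed convex subset of a reflexive space.

The other tool is the classical optimality condition of Moreau and Rockafellar, which is one application of the separation theorem.

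**Lemma 2.1** *Let $Z$ be a normed space and let $\Psi,\theta:Z\to\mathbb R\cup\{+\infty\}$ be convex, with $\theta$ finite and continuous at some point of $\operatorname{dom}\Psi$. If $z$ minimizes $\Psi+\theta$, then some $z^*\in\partial\Psi(z)$ satisfies $-z^*\in\partial\theta(z)$.*

**Proof.** Let $\mu$ be the minimal value. The convex set $\{(w,s):s\le\mu-\theta(w)\}$ has nonempty interior, and this interior misses $\operatorname{epi}\Psi$. So a closed hyperplane separates the two sets. It is not vertical, because $\operatorname{dom}\Psi$ meets the interior of $\operatorname{dom}\theta$. Hence it is the graph of a continuous affine function $A$ with $\mu-\theta\le A\le\Psi$. Both inequalities are equalities at $z$, so the linear part of $A$ serves as $z^*$. $\square$

## 3 Sequential optimality conditions

Throughout this section $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, $g(\infty_Y)=+\infty$, and $h:X\to Y^\bullet$ is proper and $K$-convex. We fix

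$$a\in\operatorname{dom}f\cap\operatorname{dom}h\cap h^{-1}(\operatorname{dom}g),\qquad b:=h(a).$$

### 3.1 The general setting

A tuple $(x,y,p,q,u^*,v^*,\lambda,e^*)$, with $(x,y)\in\operatorname{epi}_Kh$, $p\in\operatorname{dom}f$ and $q\in\operatorname{dom}g$, is called *admissible* if

$$\lambda\in K^*,\quad u^*\in\partial f(p),\quad \lambda+e^*\in\partial g(q),\quad v^*\in\partial(\lambda h)(x),\quad \langle\lambda,y-h(x)\rangle=0. \tag{1}$$

To such a tuple we attach the numbers

$$\begin{aligned}
c&:=f(p)-\langle u^*,p-x\rangle+\langle\lambda,h(x)-b\rangle-f(a),\\
d&:=g(q)-\langle\lambda,q-b\rangle-g(b),
\end{aligned}\tag{2}$$

and the affine functions

$$\alpha(\xi):=c+\langle u^*+v^*,\xi-x\rangle,\qquad \beta(\eta):=d+\langle e^*,\eta-q\rangle .$$

Adding the subgradient inequalities for $u^*$ and $v^*$ gives

$$\alpha(\xi)\le f(\xi)-f(a)+\langle\lambda,h(\xi)-b\rangle\qquad\forall\xi\in\operatorname{dom}h, \tag{3}$$

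and the subgradient inequality for $\lambda+e^*$ reads

$$\beta(\eta)\le g(\eta)-g(b)-\langle\lambda,\eta-b\rangle\qquad\forall\eta\in Y. \tag{4}$$

In particular,

$$\alpha(a)\le0,\qquad\beta(b)\le0. \tag{5}$$

### 3.2 The case of a $K$-epi-closed $h$

The next statement is [3, Theorem 3.6], where our $y_n,v_n^*,\lambda_n$ are denoted by $q_n',u_n^{*\prime},q_n^*$.

**Theorem 3.1** *Let $X$ and $Y$ be reflexive, let $h$ be $K$-epi-closed, and let $g$ be $K$-increasing on $h(\operatorname{dom}h)+K$. Then $a$ solves $(P)$ if and only if there are admissible tuples $(x_n,y_n,p_n,q_n,u_n^*,v_n^*,\lambda_n,e_n^*)$, with numbers $c_n,d_n$ given by (2), such that*

$$\begin{cases}
x_n\to a,\quad p_n\to a,\quad y_n\to h(a),\quad q_n\to h(a),\\
u_n^*+v_n^*\to0,\quad e_n^*\to0,\quad c_n\to0,\quad d_n\to0.
\end{cases}\tag{6}$$

*The limits in $X$ and $Y$ are norm limits. Those in the duals may be taken either in norm or in the weak\* topology.*

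**Proof.** *Sufficiency.* Assume (6) with weak\* limits, and let $\xi\in\operatorname{dom}h$. Adding (3) and (4) with $\eta=h(\xi)$ gives

$$f(\xi)+g(h(\xi))-f(a)-g(b)\ \ge\ c_n+d_n+\langle u_n^*+v_n^*,\xi-x_n\rangle+\langle e_n^*,h(\xi)-q_n\rangle .$$

Weak\* convergent sequences are bounded, so the right-hand side tends to $0$. Outside $\operatorname{dom}h$ the objective is $+\infty$. Thus $a$ solves $(P)$.

*Necessity.* Let $a$ solve $(P)$ and fix $r>0$. On $X\times Y\times X\times Y$ consider the convex lower semicontinuous function

$$\Psi(x,y,p,q):=\delta_{\operatorname{epi}_Kh}(x,y)+f(p)+g(q)-f(a)-g(b)$$

and, for $t\ge0$, the weakly compact boxes

$$B_t:=\{(x,y,p,q):\ \|x-a\|\le r,\ \ \|q-b\|\le r,\ \ \|p-x\|\le t,\ \ \|y-q\|\le t\}.$$

*Step 1: minimize over a thin box.* For $(x,y)\in\operatorname{epi}_Kh$, monotonicity and optimality give

$$f(x)+g(y)\ge f(x)+g(h(x))\ge f(a)+g(b).$$

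So $\Psi\ge0$ on $B_0$. The nested weakly compact sets $B_t\cap\{\Psi\le-r^2\}$, $0<t\le r$, therefore have empty intersection, and one of them is empty. Fix such a $t$, and let $z=(x,y,p,q)$ minimize $\Psi$ on $B_t$.

The point $(a,b,a,b)$ lies in $\operatorname{dom}\Psi$ and in the interior of $B_t$. Lemma 2.1 with $\theta=\delta_{B_t}$ thus gives $z^*\in\partial\Psi(z)$ such that

$$\Psi(z)+\langle z^*,w-z\rangle\ \ge\ \Psi(z)\ >\ -r^2\qquad\forall w\in B_t. \tag{7}$$

*Step 2: read off the multipliers.* Write $z^*=(v^*,-\lambda,u^*,\lambda+e^*)$. Varying $p$, $q$ and $(x,y)$ separately in the subgradient inequality gives $u^*\in\partial f(p)$, $\lambda+e^*\in\partial g(q)$ and

$$\langle v^*,\xi-x\rangle\le\langle\lambda,\eta-y\rangle\qquad\forall(\xi,\eta)\in\operatorname{epi}_Kh. \tag{8}$$

In (8), the points $(x,y+k)$ with $k\in K$ give $\lambda\in K^*$. The point $(x,h(x))$ gives $\langle\lambda,y-h(x)\rangle\le0$, and equality holds because $y-h(x)\in K$. The points $(\xi,h(\xi))$ with $\xi\in\operatorname{dom}h$ then give $v^*\in\partial(\lambda h)(x)$. So the tuple is admissible.

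*Step 3: estimate.* Let $\|\xi-a\|\le r$ and $\|\eta-b\|\le r$. At $w=(\xi,\eta,\xi,\eta)\in B_t$ the left-hand side of (7) equals

$$\big[\Psi(z)-\langle u^*,p-x\rangle+\langle\lambda,y-q\rangle\big]+\langle u^*+v^*,\xi-x\rangle+\langle e^*,\eta-q\rangle .$$

The bracket is $c+d$, since $\langle\lambda,y\rangle=\langle\lambda,h(x)\rangle$. Hence

$$\alpha(\xi)+\beta(\eta)\ge-r^2. \tag{9}$$

Taking the infimum over the two balls and using (5), we obtain

$$|\alpha(a)|+r\|u^*+v^*\|+|\beta(b)|+r\|e^*\|\le r^2. \tag{10}$$

Now $c=\alpha(x)$ and $d=\beta(q)$, where $\|x-a\|\le r$ and $\|q-b\|\le r$. So (10) yields

$$\|u^*+v^*\|+\|e^*\|\le r,\qquad |c|+|d|\le r^2 .$$

Also $\|p-a\|\le2r$ and $\|y-b\|\le2r$, because $z\in B_t$. Taking $r=1/n$ gives (6) with all limits in norm. $\square$

A linear $f$ gives the chain rule of Thibault [11, Theorem 3.1], which is also [3, Corollary 3.7].

**Corollary 3.2** *Let $X,Y,g,h$ be as in Theorem 3.1 and let $a\in\operatorname{dom}h\cap h^{-1}(\operatorname{dom}g)$. Then $x^*\in\partial(g\circ h)(a)$ if and only if there are $(x_n,y_n)\in\operatorname{epi}_Kh$, $q_n\in\operatorname{dom}g$, $\lambda_n\in K^*$, $v_n^*\in X^*$ and $e_n^*\in Y^*$ with*

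$$\begin{cases}
\lambda_n+e_n^*\in\partial g(q_n),\quad v_n^*\in\partial(\lambda_nh)(x_n),\quad\langle\lambda_n,y_n-h(x_n)\rangle=0,\\
x_n\to a,\quad y_n\to h(a),\quad q_n\to h(a),\quad v_n^*\to x^*,\quad e_n^*\to0,\\
g(q_n)-\langle\lambda_n,q_n-h(a)\rangle\to g(h(a)),\quad\langle\lambda_n,h(x_n)-h(a)\rangle\to0.
\end{cases}$$

**Proof.** Apply Theorem 3.1 to $f=-x^*$. Then $u_n^*=-x^*$ and $c_n=\langle\lambda_n,h(x_n)-h(a)\rangle-\langle x^*,x_n-a\rangle$. Neither depends on $p_n$, so one may take $p_n=x_n$. $\square$

**Remark 3.3** The quadratic penalty argument mentioned in the introduction would minimize

$$\Psi(x,y,p,q)+n\|p-x\|^2+n\|y-q\|^2+\|x-a\|^2+\|q-b\|^2 .$$

It needs weak compactness, Lemma 2.1 and Step 2, as our proof does. In addition, one must:

- bound $\Psi$ from below, to obtain minimizers and to show that they stay bounded;
- examine their weak cluster points, to prove norm convergence and the vanishing of the penalty terms;
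- compute the subdifferential of the penalty, to turn these limits into statements about multipliers.

None of these tasks arises with the box. Norm convergence is built into the constraint, and the remaining four limits in (6) are all read from (10).

### 3.3 The case of a continuous $h$

If $Y$ is not reflexive, the minimum over a box need not be attained. In this subsection only, we use Ekeland's principle ([4]; see also [1]) in the following form. *Let $(M,\rho)$ be a complete metric space, let $\Psi:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and let $\bar z\in\operatorname{dom}\Psi$ and $\kappa>0$. Then there is $z\in M$ which satisfies $\Psi(z)+\kappa\rho(z,\bar z)\le\Psi(\bar z)$ and minimizes $\Psi+\kappa\rho(\cdot,z)$ on $M$.*

The next statement is [3, Theorem 3.9]. We keep the perturbation function used there. The passage from Ekeland's principle to a subgradient is the usual Brøndsted-Rockafellar argument, carried out in the norm defined by the box.

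**Theorem 3.4** *Let $X$ be reflexive and $Y$ any Banach space. Let $h:X\to Y$ be continuous, and let $g$ be $K$-increasing on $Y$. Then $a$ solves $(P)$ if and only if there are $x_n\in\operatorname{dom}f$, $q_n\in\operatorname{dom}g$ and*

$$u_n^*\in\partial f(x_n),\qquad\lambda_n\in K^*\cap\partial g(q_n),\qquad v_n^*\in\partial(\lambda_nh)(x_n)$$

*such that*

$$\begin{cases}
x_n\to a,\quad q_n\to h(a),\quad u_n^*+v_n^*\to0,\\
f(x_n)+\langle\lambda_n,h(x_n)-h(a)\rangle\to f(a),\\
g(q_n)-\langle\lambda_n,q_n-h(a)\rangle\to g(h(a)).
\end{cases}\tag{11}$$

*The limit in $X^*$ may be taken either in norm or in the weak\* topology.*

**Proof.** These conditions are (1) and (6) with $p_n=x_n$, $y_n=h(x_n)$ and $e_n^*=0$. The sufficiency proof in Theorem 3.1 used neither reflexivity nor epi-closedness, so it applies here.

Let $a$ solve $(P)$ and fix $r>0$. By the assumptions on $g$ and $h$, the function

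$$\Psi(x,s):=f(x)+g(h(x)+s)-f(a)-g(b)$$

is convex and lower semicontinuous on $X\times Y$. Put $B_t:=\{(x,s):\|x-a\|\le r,\ \|s\|\le t\}$. The weakly closed set $C=\{\Psi\le-r^2\}$ misses the weakly compact set $B_0$. Hence $C-B_0$ is closed and misses the origin, so $\Psi>-r^2$ on $B_t$ for some $t\in(0,r]$.

The box $B_t$ is the closed unit ball around $\bar z=(a,0)$ for the equivalent norm $N(x,s)=\max\{\|x\|/r,\|s\|/t\}$. Ekeland's principle on $B_t$ with $\kappa=2r^2$ gives a point $z=(x,s)$ with $N(z-\bar z)\le\frac12$ that minimizes $\Psi+2r^2N(\cdot-z)$ on $B_t$. This point is interior to $B_t$, so by convexity it is a global minimizer. Lemma 2.1 provides $z^*=(x^*,\lambda)\in\partial\Psi(z)$ with $|\langle z^*,\cdot\rangle|\le2r^2N$. Therefore

$$\|x^*\|\le2r,\qquad|\langle x^*,x-a\rangle|\le r^2,\qquad|\langle\lambda,s\rangle|\le r^2. \tag{12}$$

Put $q=h(x)+s$. Testing the subgradient inequality at the points $(x,\eta-h(x))$ gives $\lambda\in\partial g(q)$. Then $\lambda\in K^*$, since $g(q-k)\le g(q)$ for $k\in K$. Testing it at the points $(\xi,q-h(\xi))$ shows that $x$ minimizes $f+(\lambda h-x^*)$. As $\lambda h$ is convex and continuous, Lemma 2.1 gives $x^*=u^*+v^*$ with $u^*\in\partial f(x)$ and $v^*\in\partial(\lambda h)(x)$.

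The tuple $(x,h(x),x,q,u^*,v^*,\lambda,0)$ is thus admissible. By (2), (5) and (12),

$$c\le\langle x^*,x-a\rangle\le r^2,\qquad d\le0,\qquad c+d=\Psi(z)-\langle\lambda,s\rangle\ge-2r^2 .$$

So $|c|\le2r^2$ and $|d|\le3r^2$. Take $r=1/n$. Then $x_n\to a$, and $q_n=h(x_n)+s_n\to h(a)$ by continuity. Together with (12), this gives (11) with all limits in norm. $\square$

**Remark 3.5** Choosing $f=-x^*$ in Theorem 3.4, as in the proof of Corollary 3.2, gives the chain rule [3, Corollary 3.10]. As in [3], the cone $K$ need be neither closed nor normal in this subsection.
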